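# Frozen, but Not for Long: Tight Convergence Rates of Adaptive Parameter Freezing With a Sliding-Window Test

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive Parameter Freezing (APF) saves communication in federated learning by freezing each scalar whose recent updates oscillate. Its existing non-convex guarantee assumes that the updates lost to freezing are small. In this article, we analyze the freezing controller itself and remove that assumption. We study APF with its sliding-window stability test and a constant learning rate, on smooth losses that are bounded below. If each coordinate of the gradient noise has a bounded $p$-th moment, $2\le p\le\infty$, a tuned learning rate gives an expected squared gradient norm of $O(T^{-(p-1)/(3p-2)})$, averaged over $T$ rounds. This is $T^{-1/4}$ for bounded variance and $T^{-1/3}$ for bounded noise. A two-dimensional construction shows that these rates are tight: no constant learning rate up to the inverse smoothness constant does better in the worst case. If each noise coordinate takes either sign with probability bounded below, APF recovers the $T^{-1/2}$ rate of SGD, up to a factor $\min\{d,\log^2(2T)\}$ in dimension $d$. Our constants do not depend on the dimension, but can be exponential in the window length.**

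***Index Terms*—Federated learning, parameter freezing, non-convex optimization, lower bounds.**

## I. Introduction

Federated learning (FL) [2] trains one model on data held by many clients, and the repeated exchange of parameters is often its main cost. Chen et al. [1] proposed Adaptive Parameter Freezing (APF) to lower this cost. APF tests whether the recent updates of each scalar nearly cancel. A passed test lengthens the scalar's freezing period by one round, and a failed test halves it. A frozen scalar is neither updated nor transmitted.

The main theorem on APF [1, Theorem 2] states an $O(T^{-1/2})$ bound on the average squared gradient norm. It rests on an assumption about the run of the algorithm [1, Assumption 4]: the updates skipped during a freezing period add up to no more than a constant number of ordinary steps. The proof uses the stability test and the control rule only through this assumption.

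We therefore ask whether the controller itself makes APF converge, and how fast. There are two difficulties. The masks depend on past noise, and a freezing period can reach order $\sqrt T$. Moreover, unbiased noise can make a parameter look stable while its partial derivative is far from zero.

Our starting point is that unbiased noise cannot keep up this appearance for long. A nonzero partial derivative makes the test fail with a probability that we can bound from below. Each failure halves the period, and only updates can lengthen it again. A parameter with a persistent derivative must therefore be updated often.

We make the following contributions, for the sliding-window test and a constant learning rate:

- We prove that APF converges on smooth non-convex losses with no assumption on its masks or skipped updates. Under coordinate-wise $p$-th moment bounds on the noise, the rate is $O(T^{-(p-1)/(3p-2)})$. With one local step per round, gradients need not be bounded.
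- We prove a lower bound that matches this rate for large $T$, including its dependence on the smoothness, the initial gap and the noise level. In particular, the $T^{-1/2}$ bound of [1] is false once its Assumption 4 is dropped.
- We recover $T^{-1/2}$, up to a factor $\min\{d,\log^2(2T)\}$, when the noise is sign-balanced. Randomly forced test failures give the same rate under bounded variance alone.

## II. Background

### A. Adaptive Parameter Freezing: The Basics

Let $F:\mathbb R^d\to\mathbb R$ be the global loss. Round $k=0,1,\ldots$ performs

$$\mathbf x_{k+1}=\mathbf x_k-\eta M_k\mathbf g_k,$$

where $\mathbf g_k$ is the aggregated stochastic gradient and the diagonal 0/1 matrix $M_k$ selects the active parameters.

Each coordinate $j$ has its own controller, and we omit $j$ from its notation. Let $0=t_1<t_2<\cdots$ be its active rounds, and let $u_n=g^j_{t_n}$. Fix a window length $S\ge2$ and a threshold $\gamma\in(0,1)$. The $n$-th test *passes* if $n\ge S$ and

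$$\Big|\sum_{i=n-S+1}^{n}u_i\Big|<\gamma\sum_{i=n-S+1}^{n}|u_i|. \tag{1}$$

This is the effective-perturbation test [1, Eq. (2)], applied to the last $S$ updates actually made. Set $f_n=0$ if it passes and $f_n=1$ otherwise. Starting from $\ell_0=1$ and $t_0=-1$, the controller sets

$$\ell_n=\begin{cases}\ell_{n-1}+1,&f_n=0,\\ \lceil \ell_{n-1}/2\rceil,&f_n=1,\end{cases}\qquad t_{n+1}=t_n+\ell_n. \tag{2}$$

The freezing period is $\ell_n-1$, and it is not capped. Throughout, $\rho=(1+\gamma)/(1-\gamma)$.

### B. Prior Guarantees and Their Limitations

Several analyses cover training with masked gradients. Mohtashami et al. [4] allow arbitrary masks, but their bound on the full gradient requires a bound on the ratio $\|\nabla F(\mathbf x_k)\|/\|M_k\nabla F(\mathbf x_k)\|$. Under APF this ratio can be infinite. The analysis of TimelyFreeze [5] assumes a positive lower bound on each parameter's update probability in every step, which rule (2) does not provide. The bound for AAFT [6] keeps the average freezing error as an additive term. Error feedback [7] has strong guarantees, but it stores the skipped updates and applies them later, whereas APF discards them.

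**Limitation of the Existing APF Analysis.** The proof of [1, Theorem 2] compares $\mathbf x_k$ with a virtual sequence that applies every update. The two differ by all updates discarded since round 0. However, [1, Eq. (10)] counts only those of the current freezing period. We avoid this step by using no virtual sequence. To our knowledge, no earlier work derives a convergence rate from (1) and (2).

## III. Motivating Exploration

In this section, we first establish two deterministic properties of the controller. We then show how noise can mislead it.

### A. What the Controller Enforces

The first property is that long periods are expensive to build.

**Lemma 1.** For any sequence of test outcomes, and any set $J$ of consecutive indices,

$$\ell_n\le2\sqrt{t_n+1},\qquad \sum_{i\le n}f_i\ell_{i-1}^2\le6(t_n+1), \tag{3}$$

$$\sum_{i\in J}f_i\ell_{i-1}\le2|J|+2\max_{i\in J}f_i\ell_{i-1}. \tag{4}$$

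*Proof.* Both cases of (2) satisfy $\ell_i^2-\ell_{i-1}^2\le3\ell_{i-1}-\frac34f_i\ell_{i-1}^2$. Since $\sum_{i\le n}\ell_{i-1}=t_n+1$, summing gives

$$\ell_n^2+\tfrac34\sum_{i\le n}f_i\ell_{i-1}^2\le4(t_n+1),$$

which implies (3). Both cases also satisfy $\ell_i-\ell_{i-1}\le1-\frac12f_i\ell_{i-1}$. Summing from the first failure in $J$ to the end of $J$ gives (4). ∎

The second property has a betting interpretation. A gambler who bets on negative updates, and multiplies the stake by $\rho$ each time, is ahead at some point in every passing window.

**Lemma 2.** If $|\sum_{l=1}^Sv_l|<\gamma\sum_{l=1}^S|v_l|$, then $\sum_{l\le i}\rho^{l-1}v_l<0$ for some $i\le S$.

*Proof.* Otherwise, $Z_i=\sum_{l\le i}\rho^{l-i}v_l\ge0$ for all $i\le S$, with $Z_0=0$. Since $v_i=Z_i-Z_{i-1}/\rho$, its negative part satisfies $v_i^-\le Z_{i-1}/\rho$. Hence

$$\sum_iv_i=Z_S+(1-1/\rho)\sum_{i<S}Z_i\ge(\rho-1)\sum_iv_i^-.$$

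It follows that

$$\sum_i|v_i|=\sum_iv_i+2\sum_iv_i^-\le\frac{\rho+1}{\rho-1}\sum_iv_i=\frac1\gamma\sum_iv_i,$$

a contradiction. ∎

### B. A Parameter That Only Looks Stable

Fix an integer $\lambda\ge1$. Consider a parameter on the nonnegative integers that starts at 0 and is frozen according to (1) and (2). When active at position $i$, it moves by

$$X=\begin{cases}1,&i\not\equiv S-1\pmod S,\\ 1-S+S\lambda\chi,&i\equiv S-1\pmod S,\end{cases} \tag{5}$$

where $\chi$ is a fresh Bernoulli$(1/\lambda)$ variable. We call $\chi=1$ a *jump*. The idea of placing all progress in a rare outcome comes from Arjevani et al. [8].

Here $\mathbb EX=1$ at every position. Yet any $S$ consecutive moves without a jump sum to zero and pass the test. To quantify the resulting slowdown, we use Ville's inequality: a nonnegative supermartingale starting at 1 ever reaches $x$ with probability at most $1/x$.

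**Lemma 3.** With probability at least $8/9$, the position at round $k$ is at most $S(2\lambda+64k/\lambda)$ for all $k\ge0$.

*Proof.* Split the moves into stretches, each ending with a jump. A stretch has $SG$ moves, where the variables $G$ are independent and geometric with mean $\lambda$. Its moves numbered $S,\ldots,SG-1$ all pass the test, and $\ell\ge r+1$ after $r$ consecutive passes. Its first and last moves are therefore at least $1+\sum_{r=1}^{G-1}(r+1)\ge G^2/2$ rounds apart.

Call a stretch *short* if $G\le\lambda/4$, and *long* otherwise. A stretch is short with probability at most $1/4$, so $3^{\#\text{short}-\#\text{long}}$ is a supermartingale. With probability at least $8/9$, it never reaches 9. On this event, for every $m$, at least $(m-1)/2$ of the first $m$ stretches are long. The $m$-th jump then occurs no earlier than round $(m-1)\lambda^2/64$.

Thus at most $1+64k/\lambda^2$ jumps precede round $k$. The position is at most $S-1$ plus $S\lambda$ times this number. ∎

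This parameter advances about $\lambda$ times more slowly than it would under SGD, but the required noise grows with $\lambda$. The next two sections show that this trade-off determines the worst-case rate.

## IV. Convergence Analysis

### A. Assumptions

Let $\mathcal F_k$ be the history before round $k$. The iterate $\mathbf x_k$ and the mask $M_k$ are $\mathcal F_k$-measurable, and each $t_n$ is a bounded stopping time.

**Assumption 1. (Smoothness.)** The gradient $\nabla F$ is $\beta$-Lipschitz, and $F(\mathbf x_0)-\inf F\le\Delta$, where $\beta,\Delta>0$.

**Assumption 2. (Gradient Noise.)** We have $\mathbf g_k=\nabla F(\mathbf x_k)+\boldsymbol\xi_k+\mathbf e_k$, where $\boldsymbol\xi_k$ and $\mathbf e_k$ are $\mathcal F_{k+1}$-measurable. For some $p\in[2,\infty]$, conditionally on $\mathcal F_k$,

$$\mathbb E\boldsymbol\xi_k=0,\qquad \|\xi_k^j\|_{L^p}\le\sigma_j,\qquad \mathbb E\|\mathbf e_k\|^2\le\beta^2\eta^2\zeta^2.$$

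We write $\sigma^2=\sum_j\sigma_j^2$.

**Justification of Assumption 2.** When a round is one SGD step, as in the analysis of [1], we take $\mathbf e_k=0$ and $\zeta=0$. Coordinate-wise bounds also appear in [1, Assumption 4]. A bound on the total variance implies ours for $p=2$, at the cost of a factor $d$ in $\sigma^2$.

The term $\mathbf e_k$ accommodates local training. Suppose $F$ is the average of $N$ client losses, each $\beta$-smooth. Each client independently takes $K$ steps of size $\eta/K$ on the active coordinates. Its stochastic gradients are unbiased, with coordinate variances at most $s_j^2$ and second moment at most $\zeta^2$. Let $\boldsymbol\xi_k$ be the average of the $NK$ sampling errors. These errors are orthogonal, so we can take $p=2$ and $\sigma_j^2=s_j^2/(NK)$. Each local iterate has mean squared distance at most $\eta^2\zeta^2$ from $\mathbf x_k$, which gives the bound on $\mathbf e_k$.

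**Sign-Balanced Noise.** We call the noise *$\kappa$-balanced* if $\mathbb P(\xi_k^j\ge0\mid\mathcal F_k)$ and $\mathbb P(\xi_k^j\le0\mid\mathcal F_k)$ are always at least $\kappa>0$. Symmetric noise, including Gaussian noise and zero noise, is $\frac12$-balanced. This is a property of the gradient noise and does not refer to the freezing decisions.

### B. Convergence Guarantee

Let $q=p/(p-1)\in[1,2]$, with $q=1$ for $p=\infty$, and let $\theta=2/(2+q)$. Define

$$\mathcal G=\frac1T\sum_{k<T}\mathbb E\|\nabla F(\mathbf x_k)\|^2,\qquad \mathcal E=\frac{\Delta}{\eta T}+\beta\eta\sigma^2+\beta^2\eta^2\zeta^2,$$

$$\Gamma=\min\{d,\log^2(2T)\},\qquad \mathcal R=\Gamma\,(1+\beta^2\eta^2T)(\mathcal E+\beta\eta\zeta^2).$$

For $\zeta=0$, the quantity $\mathcal E$ is the order of the usual bound for SGD without freezing [3].

**Theorem 1 (Convergence of APF).** Suppose Assumptions 1 and 2 hold and $1/T\le\beta\eta\le1/2$.

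(a) APF satisfies $\mathcal G\le C\big(\sigma^{2-2\theta}\mathcal E^{\theta}+\mathcal R\big)$.

(b) If the noise is $\kappa$-balanced, APF satisfies $\mathcal G\le C\mathcal R$.

(c) If APF is modified so that an independent coin forces each test to fail with probability $\kappa>0$, then $\mathcal G\le C\mathcal R$.

The constant $C$ depends only on $(S,\gamma)$ in (a), and only on $(S,\kappa)$ in (b) and (c).

*Proof.* We treat the three cases together, with the following parameters.

| Case | $H$ | $\lambda$ | $b_j$ |
|---|---|---|---|
| (a) | $\sum_{l=1}^S\rho^{l-1}$ | $\max\{1,(\sigma^2/\mathcal E)^{1-\theta}\}$ | $H\sigma_j\lambda^{-1/q}$ |
| (b) | $\kappa^{-S}$ | $1$ | $0$ |
| (c) | $\kappa^{-1}$ | $1$ | $0$ |

Below, $C$ denotes constants that depend only on $S$ and $H$. Since $\sigma^2/\mathcal E\le1/(\beta\eta)$ and $1-\theta\le1/2$, we have $\lambda^2\le1/(\beta\eta)$. Set

$$B=\Big\lceil(80SH)^2\Big(\sqrt T+\frac1{\beta\eta}\Big)\Big\rceil,\quad T'=T+2B,\quad \tau=2\sqrt{T'},\quad m=\Big\lfloor\frac{B}{32S(H+\lambda)}\Big\rfloor.$$

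These choices give

$$T'\le CT,\qquad \tau\le\frac{B}{16SH},\qquad \lambda^2\le B,\qquad m\ge S,\qquad \frac1m\le\frac{C\lambda}B. \tag{6}$$

We let the algorithm continue to round $T'$, which does not affect $\mathcal G$. By (3), $\ell_n\le\tau$ whenever $t_n<T'$.

Cover $[0,T)$ by blocks $I=[s,s+B)$, where $s<T$ is a multiple of $B$. Write $I^+=[s,s+2B)$. Each round lies in at most two sets $I^+$. Define

$$\omega_{I,j}=\max_{k\in I^+}\big(|\nabla_jF(\mathbf x_k)-\nabla_jF(\mathbf x_s)|+|e_k^j|\big).$$

*Step 1: Active coordinates have small gradients.* Smoothness and Young's inequality give

$$\mathbb E[F(\mathbf x_{k+1})\mid\mathcal F_k]\le F(\mathbf x_k)-\eta\big(\tfrac34-\beta\eta\big)\|M_k\nabla F(\mathbf x_k)\|^2+\beta\eta^2\sigma^2+(\eta+\beta\eta^2)\beta^2\eta^2\zeta^2.$$

Summing and using $\beta\eta\le1/2$, we obtain

$$\sum_{k<T'}\mathbb E\|M_k\nabla F(\mathbf x_k)\|^2\le CT\mathcal E. \tag{7}$$

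*Step 2: The gradient varies little within a block.* Write $\mathbf x_{k+1}-\mathbf x_k=-\eta(\boldsymbol\mu_k+M_k\boldsymbol\xi_k)$, where $\boldsymbol\mu_k=M_k(\nabla F(\mathbf x_k)+\mathbf e_k)$. Let $Q_I=\sum_{k\in I^+}\mathbb E\|\boldsymbol\mu_k\|^2$. By (7), $\sum_IQ_I\le CT\mathcal E$. We claim that

$$\sum_j\mathbb E\max_{k\in I^+}|\nabla_jF(\mathbf x_k)-\nabla_jF(\mathbf x_s)|^2\le C\Gamma\beta^2\eta^2B(Q_I+\sigma^2). \tag{8}$$

The left side is at most $d\beta^2\,\mathbb E\max_{k\in I^+}\|\mathbf x_k-\mathbf x_s\|^2$. The Cauchy–Schwarz and Doob inequalities then give (8) with $d$ in place of $\Gamma$.

For the logarithmic factor, we use the classical Rademacher–Menshov argument. For $0\le r\le\log_2(2B)$, let $\mathcal D_r$ consist of the intervals $[s+i2^r,s+(i+1)2^r)$ contained in $I^+$. Every interval $[s,k)$ is a disjoint union of such intervals, with at most one from each $\mathcal D_r$. Thus

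$$\max_{k\in I^+}|\nabla_jF(\mathbf x_k)-\nabla_jF(\mathbf x_s)|\le\sum_r\Big(\sum_{[k,k')\in\mathcal D_r}|\nabla_jF(\mathbf x_{k'})-\nabla_jF(\mathbf x_k)|^2\Big)^{1/2}.$$

By Minkowski's inequality, smoothness and the orthogonality of the $M_k\boldsymbol\xi_k$, the square root of the left side of (8) is at most

$$\beta\sum_r\Big(\sum_{[k,k')\in\mathcal D_r}\mathbb E\|\mathbf x_{k'}-\mathbf x_k\|^2\Big)^{1/2}\le\beta\eta\sum_r\big(\sqrt{2^rQ_I}+\sigma\sqrt{2B}\big).$$

There are at most $C\log(2T)$ levels, so (8) follows.

Next, $\sum_j\mathbb E\max_{k\in I^+}|e_k^j|^2\le2B\beta^2\eta^2\zeta^2$. There are at most $CT/B$ blocks, and $\beta\eta B\le C(1+\beta\eta\sqrt T)$. Therefore

$$B\sum_{I,j}\mathbb E\omega_{I,j}^2\le C\Gamma T\big[\beta^2\eta^2B^2\mathcal E+\beta^2\eta^2B(\sigma^2+\zeta^2)\big]\le CT\mathcal R. \tag{9}$$

*Step 3: A large derivative causes failures.* Fix $I$ and $j$. Write $a=|\nabla_jF(\mathbf x_s)|$, $b=b_j$ and $\omega=\omega_{I,j}$. We show that, on the event $t_n\in I$,

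$$a\le b+\mathbb E\big[2H\omega+(Ha+\lambda b)f_{n+S-1}\mid\mathcal F_{t_n}\big]. \tag{10}$$

All expectations and probabilities in this step are conditional on $\mathcal F_{t_n}$. The test is invariant under a change of sign, so we may assume $\nabla_jF(\mathbf x_s)=a$. By (6), the rounds $t_n,\ldots,t_{n+S-1}$ lie in $I^+$. Hence

$$v_l:=u_{n+l-1}=a+r_l+\xi_l,\qquad |r_l|\le\omega,\qquad 1\le l\le S,$$

where $\xi_l$ abbreviates $\xi^j_{t_{n+l-1}}$. Put $f=f_{n+S-1}$ and $P=\mathbb Ef$.

In case (a), let $Y_i=\sum_{l\le i}\rho^{l-1}v_l$. Let $\iota$ be the first $i\le S$ with $Y_i<0$, or $S$ if there is none. The event $\{\iota\ge l\}$ is determined before $\xi_l$ is drawn, and $\iota\ge1$. Therefore

$$\mathbb EY_\iota=\mathbb E\sum_{l\le\iota}\rho^{l-1}(a+r_l)\ge a-H\mathbb E\omega.$$

By Lemma 2, $Y_\iota<0$ when $f=0$. Thus $Y_\iota\le f\sum_l\rho^{l-1}|v_l|$, and Hölder's inequality gives

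$$\mathbb EY_\iota\le H\mathbb E\omega+HaP+H\sigma_jP^{1/q}.$$

Since $H\sigma_jP^{1/q}=b(\lambda P)^{1/q}\le b(1+\lambda P)$, we obtain (10).

In case (b), all the $\xi_l$ are nonnegative with probability at least $\kappa^S$. If also $\omega\le a$, then all the $v_l$ are nonnegative and the test fails. Hence $\kappa^Sa\le aP+a\,\mathbb P(\omega>a)\le aP+\mathbb E\omega$, which gives (10).

In case (c), (10) follows from $P\ge\kappa$.

*Step 4: Failures force updates.* Let $\nu$ be the number of active rounds of coordinate $j$ in $I$. Since $\tau\le B$, we have $\nu\ge1$. Let $J$ contain the indices $n$ of the first $\min\{\nu,m\}$ of these rounds. Define

$$\Lambda=\sum_{n\in J}\ell_{n-1},\qquad \Phi=\sum_{n\in J}\ell_{n-1}f_{n+S-1},$$

$$L=L_{I,j}=\max_{t_i\in I^+}f_i\ell_{i-1},\qquad D=D_{I,j}=\sum_{t_n\in I}|\nabla_jF(\mathbf x_{t_n})|^2.$$

The sum $\Lambda$ telescopes, because $\ell_{n-1}=t_n-t_{n-1}$. It is always at most $B+\tau\le2B$. If $\nu<m$, it is at least $B-\tau\ge B/2$.

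To bound $\Phi$, charge each nonzero term $n$ to the first failure $i$ in $\{n,\ldots,n+S-1\}$. Then $\ell_{n-1}\le\ell_{i-1}$, and each $i$ is charged at most $S$ times. The charged indices lie in a run of at most $m+S\le2m$ consecutive indices whose rounds belong to $I^+$. By (4),

$$\Phi\le4Sm+2SL. \tag{11}$$

In the rest of this step we condition on $\mathcal F_s$ and suppose $a>b$. Both $\ell_{n-1}$ and $\{n\in J\}$ are $\mathcal F_{t_n}$-measurable. We may therefore multiply (10) by $\ell_{n-1}\mathbf 1\{n\in J\}$, take expectations and sum over $n$. With (11), $b<a$ and $L\le\tau$, this yields

$$\begin{aligned}\frac B2\,a\,\mathbb P(\nu<m)&\le2Bb+4HB\,\mathbb E\omega+(Ha+\lambda b)\,\mathbb E\Phi\\&\le2Bb+4HB\,\mathbb E\omega+\big[4Sm(H+\lambda)+2SH\tau\big]a+2S\lambda b\,\mathbb EL.\end{aligned}$$

By the choice of $m$ and (6), the bracket is at most $B/4$. Thus

$$a\,\mathbb P(\nu<m)\le\frac a2+4b+8H\mathbb E\omega+\frac{4S\lambda b}{B}\mathbb EL.$$

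If $\nu\ge m$, some active round in $I$ has a derivative of magnitude at most $\sqrt{D/m}$. Hence $a\,\mathbb P(\nu\ge m)\le\mathbb E\omega+\mathbb E\sqrt{D/m}$. We add these two bounds, subtract $a/2$, square, and apply Jensen's inequality and (6). The result is

$$a^2\le C\,\mathbb E\Big[b^2+\omega^2+\frac{\lambda^2b^2L^2}{B^2}+\frac{\lambda D}{B}\ \Big|\ \mathcal F_s\Big]. \tag{12}$$

This inequality also holds trivially when $a\le b$.

*Step 5: Summing over blocks and coordinates.* For $k\in I$, we have $|\nabla_jF(\mathbf x_k)|^2\le2a^2+2\omega^2$. By (12),

$$T\mathcal G\le C\Big[T\sum_jb_j^2+B\sum_{I,j}\mathbb E\omega_{I,j}^2+\frac{\lambda^2}B\sum_jb_j^2\sum_I\mathbb EL_{I,j}^2+\lambda\sum_{I,j}\mathbb ED_{I,j}\Big].$$

By (3), $\sum_IL_{I,j}^2\le12T'$ for each $j$. Applying (6), (7) and (9), we obtain

$$\mathcal G\le C\Big(\sum_jb_j^2+\lambda\mathcal E+\mathcal R\Big).$$

Since $\mathcal E\le\mathcal R$, this proves (b) and (c). In case (a), the identity $2(1-\theta)/q=\theta$ gives $\sum_jb_j^2\le H^2\sigma^{2-2\theta}\mathcal E^\theta$. Also, $\lambda\mathcal E\le\mathcal E+\sigma^{2-2\theta}\mathcal E^\theta$. This proves (a). ∎

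To read off a rate, fix $\beta,\Delta,\sigma>0$ and $\zeta\ge0$, and take $\eta=\sqrt{\Delta/(\beta\sigma^2T)}$. Then $\mathcal R=O(\Gamma T^{-1/2})$, which is the rate in cases (b) and (c). In case (a), $\mathcal R$ is of lower order. For all $T$ beyond a threshold that does not depend on $d$,

$$\mathcal G\le C\sigma^2\Big(\frac{\beta\Delta}{\sigma^2T}\Big)^{\frac{p-1}{3p-2}}. \tag{13}$$

## V. A Matching Lower Bound

In this section, we show that (13) cannot be improved. When the learning rate is small, the slow parameter of Section III-B suffices. When it is larger, that parameter would use up the initial gap $\Delta$ too soon. We therefore add a second parameter that noise pushes uphill, which replenishes the loss. This is a discrete form of the Büttiker–Landauer ratchet [9], [10].

**Theorem 2 (Lower Bound).** Let $p\in[2,\infty]$, $\beta,\Delta,\sigma>0$, $T\ge1$ and $0<\eta\le1/\beta$. There are a loss on $\mathbb R^2$ and a stochastic gradient, whose law depends only on the query point, with the following properties. Assumptions 1 and 2 hold with $\zeta=0$, and $\mathbb E\|\mathbf g\|^2\le\sigma^2$ everywhere. With probability at least $3/4$, APF satisfies

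$$\min_{k\le T}\|\nabla F(\mathbf x_k)\|^2\ge c\,\min\big\{\sigma^2,\ \beta\Delta,\ \sigma^{2-2\theta}\mathcal E^\theta\big\},$$

where $c>0$ depends only on $S$ and $\gamma$.

*Proof.* It suffices to treat $\eta\sigma^2\le\Delta/8$. Otherwise, use the smaller noise level $\hat\sigma^2=\Delta/(8\eta)$. For that level, all three terms in the minimum are at least $\beta\Delta/8$.

The coordinates are $(w,y)$, and both start at zero. We first describe two independent chains and then construct a loss that generates them.

*Step 1: A parameter that is never frozen.* Set

$$A=\lceil\rho S\rceil,\qquad W=\Big\lceil\frac A{\sqrt{\beta\eta}}\Big\rceil,\qquad h=\frac{\eta\sigma}{4A},\qquad \delta=\frac1{12W},$$

$$U(w)=\frac{\delta h}{\eta}\Big(w-\frac{Wh}{\pi}\sin\frac{2\pi w}{Wh}\Big).$$

Then $3\le A\le W\le2A/\sqrt{\beta\eta}$, and

$$|U'|\le\frac{3\delta h}\eta\le\frac{\sigma\sqrt{\beta\eta}}{16},\qquad |U''|\le\frac{\pi}{3W^2\eta}\le\frac\beta2. \tag{14}$$

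The chain moves from $w=hi$ to $h(i+X)$, where $i$ and $X$ are integers. For $-hX/\eta$ to be an unbiased estimate of $U'(w)$, we need

$$\mathbb EX=\delta_i:=\delta\big(2\cos(2\pi i/W)-1\big)\in[-3\delta,\delta].$$

If $W$ divides $i$, let $X=A$ with probability $\delta/A$, and $X=0$ otherwise. At every other site, let $X=A$ with probability $(1+\delta_i)/(A+1)$, and $X=-1$ otherwise. The estimate has magnitude at most $\sigma/4$, so its noise is bounded by $\sigma/2$.

Every test on this chain fails. A window without the move $A$ has no positive entry. A window containing it has positive mass at least $A\ge\rho S$, which is at least $\rho$ times its negative mass. Neither window satisfies (1). Hence $w$ is active in every round.

*Step 2: This parameter climbs.* Write $i=nW+r$ with $0\le r<W$, and let $V(i)=6W^2n+r^2+Wr$. Then $V(i)\le6Wi$.

Every move satisfies $0\le r+X<2W$. On this range, $(r+X)^2+W(r+X)\le6W^2$. Whether or not the move enters the next cell of width $W$, it follows that

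$$V(i+X)-V(i)\ge Z:=(2r+W)X+X^2.$$

If $r=0$, then $\mathbb EZ\ge W\delta=1/12$. If $r>0$, then $\mathbb EZ\ge1-9W\delta=1/4$. In both cases, $|Z|\le R:=4WA$.

Let $Z_l$ be the value of $Z$ in round $l$. By Hoeffding's lemma,

$$\exp\Big(-\frac1{12R^2}\sum_{l<k}\big(Z_l-\tfrac1{24}\big)\Big)$$

is a supermartingale. By Ville's inequality, with probability at least $1-e^{-2}$, we have $\sum_{l<k}Z_l\ge k/24-24R^2$ for all $k$. On this event, the site at round $k$ satisfies $i_k\ge k/(144W)-64WA^2$. Since $U(hi)\ge(\delta h^2/\eta)(i-W)$, we obtain

$$U(w_k)\ge\frac{h^2k}{1728W^2\eta}-\frac{65A^2h^2}{12\eta}\ge c_1\beta\eta^2\sigma^2k-\eta\sigma^2, \tag{15}$$

where $c_1=1/(110592A^4)$.

*Step 3: A parameter that descends slowly.* Let $\lambda$ be the smallest positive integer such that

$$2\sigma^2\lambda^{-1-2/q}\le c_1\mathcal E\qquad\text{and}\qquad \sigma^2\lambda^{-2/q}\le\beta\Delta. \tag{16}$$

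Put $\varepsilon=\sigma/(4S\lambda^{1/q})$. Minimality gives

$$\lambda\le2\max\Big\{1,\ \Big(\frac{2\sigma^2}{c_1\mathcal E}\Big)^{\frac q{q+2}},\ \Big(\frac{\sigma^2}{\beta\Delta}\Big)^{\frac q2}\Big\},$$

and hence

$$\varepsilon^2\ge c\min\{\sigma^2,\ \sigma^{2-2\theta}\mathcal E^\theta,\ \beta\Delta\}. \tag{17}$$

Let $y$ be $\eta\varepsilon$ times the chain (5). Its stochastic gradient is $-\varepsilon X$, which has mean $-\varepsilon$. The noise has $L^p$ norm at most

$$\varepsilon S\|\lambda\chi-1\|_{L^p}\le2\varepsilon S\lambda^{1/q}=\sigma/2.$$

By Lemma 3, together with $q\le2$ and $S\ge2$, the following holds for all $k$ with probability at least $8/9$:

$$\varepsilon y_k\le\eta\varepsilon^2S\Big(2\lambda+\frac{64k}\lambda\Big)\le\frac{\eta\sigma^2}{16}+2\eta\sigma^2\lambda^{-1-2/q}k. \tag{18}$$

*Step 4: The loss.* Define $\psi$ by $\psi(0)=0$ and the following derivative: $\psi'=1$ on $[-\Delta/2,\infty)$, $\psi'=0$ on $(-\infty,-3\Delta/2]$, and $\psi'$ is linear in between. Then $\inf\psi=-\Delta$, and $\psi'$ is $(1/\Delta)$-Lipschitz. Set

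$$z(w,y)=U(w)-\varepsilon y,\qquad F=\psi\circ z.$$

The initial gap is $\Delta$. By (14), (16) and $\eta\sigma^2\le\Delta/8$, we have $\|\nabla z\|^2\le\frac12\min\{\beta\Delta,\sigma^2\}$. Thus $\nabla F=\psi'(z)\nabla z$ has Lipschitz constant at most $\beta/2+\sup\|\nabla z\|^2/\Delta\le\beta$.

At lattice points of the two chains where $z\ge-\Delta/2$, use the stochastic gradients of Steps 1 and 3 independently. They are unbiased, because $\nabla F=(U'(w),-\varepsilon)$ there. At all other points, return the exact gradient. Assumption 2 holds with $\sigma_1=\sigma_2=\sigma/\sqrt2$, and $\mathbb E\|\mathbf g\|^2\le\sigma^2$.

APF follows the two chains for as long as $z\ge-\Delta/2$. Both (15) and (18) hold with probability at least $1-e^{-2}-1/9>3/4$. On this event, (16) gives, for every $k\le T$,

$$z(w_k,y_k)\ge c_1\beta\eta^2\sigma^2k-\frac{17}{16}\eta\sigma^2-c_1\eta\mathcal Ek=-\frac{17}{16}\eta\sigma^2-\frac{c_1\Delta k}T>-\frac\Delta2.$$

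Hence $\partial_yF(\mathbf x_k)=-\varepsilon$ for every $k\le T$, and (17) completes the proof. ∎

Since $\mathcal E\ge2\sigma\sqrt{\beta\Delta/T}$ for every $\eta$, Theorem 2 and (13) determine the worst-case rate.

**Corollary 1 (Tight Rate).** Fix $p\in[2,\infty]$ and $\beta,\Delta,\sigma>0$. For all sufficiently large $T$,

$$\inf_{0<\eta\le1/\beta}\ \sup\ \mathcal G=\Theta\bigg(\sigma^2\Big(\frac{\beta\Delta}{\sigma^2T}\Big)^{\frac{p-1}{3p-2}}\bigg).$$

The supremum is over all dimensions and all problems satisfying Assumptions 1 and 2 with $\zeta=0$. The implied constants depend only on $S$ and $\gamma$.

## VI. Additional Related Work

**Oscillation Tests.** Treating oscillation as evidence of convergence goes back at least to Kesten [11]. Pesme et al. [12] show that Pflug's related diagnostic can be unreliable even for quadratic losses. Those tests control a learning rate. In APF, the test also controls when its own next sample is taken, and Step 4 of the proof of Theorem 1 handles this feedback.

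**Adaptive Coordinate Frequencies.** Glasmachers and Dogan [13] adapt the frequencies of coordinate descent online. APF has a similar aim, but uses the cancellation of noisy updates as its signal.

**State-Dependent Noise.** Transport driven by state-dependent noise is classical in physics [9], [10]. Damian et al. [14] give an example in which such noise makes SGD cycle. We use this mechanism to keep a frozen parameter away from stationarity.

## VII. Discussions

**Per-Period Bounds on Skipped Updates.** Consider the chain $y$ for $p=\infty$. Each increment in (5) has mean magnitude at most $2S$, and every jump fails the test. Over one cycle of $S$ moves, the mean of $\ell$ therefore changes from $\bar\ell$ to at most $(1-\frac1{2\lambda})\bar\ell+S$. This gives $\mathbb E\ell_n=O(\lambda)$. The updates discarded in the $n$-th period thus have total mean magnitude $O(\eta\varepsilon\lambda)=O(\eta\sigma)$. This is the kind of bound requested by [1, Assumption 4], read as an unconditional expectation. Yet the same chain produces the $T^{-1/3}$ lower bound, because the discarded updates accumulate across periods.

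**Restoring the SGD Rate.** The forced failures in Theorem 1(c) resemble random early detection in congestion control [15]. Clients can draw the coins from a shared seed, so no extra communication is needed. The price is that the mean freezing period is $O(1/\kappa)$.

**Scope.** Our constants are polynomial in $S$ and $H$. In Theorem 1(a) and (b), $H$ is exponential in $S$, and we do not claim that this dependence is optimal. We also do not know whether the factor $\Gamma$ is necessary. The theorems do not cover decaying learning rates, the moving-average test used in the implementation of [1], or the variants APF# and APF++.

## VIII. Conclusion

In this work, we derived the convergence of APF from its sliding-window test and its control rule, with no assumption on the updates it skips. For smooth non-convex losses, coordinate-wise $p$-th moment bounds and a tuned constant learning rate, the worst-case rate is $\Theta(T^{-(p-1)/(3p-2)})$. The polynomial slowdown relative to SGD comes from skewed noise, and it disappears when the noise is sign-balanced or when tests are forced to fail at random.
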